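# Sharp Complexity Thresholds for the Subproblem of the Cutting Angle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subproblem of the Cutting Angle Method is to minimize over the unit simplex a max-min function given by an $m\times n$ matrix. We strengthen Nuriyev's NP-completeness theorem in terms of the ratio $\kappa$ of the largest to the smallest objective value at the trial points. For every fixed rational $\kappa\ge1$ and every $\varepsilon>0$, approximating the Subproblem within $(1-\varepsilon)\kappa\ln m$ is NP-hard, provided trial points may lie on the boundary of the simplex. A deterministic polynomial algorithm attains the ratio $(1+o(1))\kappa\ln m$. If all trial points other than the initial vertices are interior, exact solution is polynomial for every fixed $\kappa<2$ and strongly NP-hard for $\kappa=2$. If the trial points are generated by the method itself, exact solution is polynomial for $\kappa\le\theta n$ with any fixed $\theta<1$, and NP-hard under Turing reductions for $\kappa\le n$.

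**Mathematics Subject Classification:** 90C26; 90C60; 68Q17; 68W25

**Key words:** Approximation Threshold, Cutting Angle Method, Dominating Subset with Minimal Weight Problem, Global Optimization, NP-Hard

## 1. Introduction

The Cutting Angle Method [1, 3] minimizes an increasing, positively homogeneous of degree one (IPH) function over the unit simplex. Each iteration requires the global minimum of a max-min function built from the $m$ trial points examined so far. This task is called the Subproblem. Babayev [2] solved special cases of it.

Nuriyev [17] expressed the Subproblem as the Dominating Subset with Minimal Weight (DSMW) problem and stated that both are NP-complete. The argument in [17] transforms DSMW into a known hard problem, whereas hardness requires the opposite direction. We do not rely on it, and Theorem 4 below includes a proof of the statement.

Geometrically, the Subproblem asks for an empty anchored box of maximum perimeter. For fixed $n$, algorithms and reductions for this problem are given in [4, 11]. Hardness of the volume version is proved in [10]. For unrestricted matrices, hardness of approximation within $n^{1-\varepsilon}$ follows routinely from [19] (Remark 2). That reduction uses objective values whose ratio grows with $n$, so it does not apply to functions that vary moderately over the simplex.

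In this paper we classify the Subproblem by the *spread*, the ratio of the largest to the smallest objective value at the trial points. Our main result is that, for spread at most a fixed $\kappa$, the best ratio attainable in polynomial time is $(1+o(1))\kappa\ln m$, unless P = NP. The lower bound holds even for a constant objective function. A uniformly random point of the simplex matches it in expectation. The closest result in form is the logarithmic threshold for Set Cover [7, 9].

The hard instances have trial points on the boundary, so we also treat two narrower classes. For interior trial points, exact solution becomes NP-hard at spread 2. For trial points generated by the method, it becomes NP-hard, under Turing reductions, at spread asymptotically equal to $n$. To our knowledge all three thresholds are new.

Sections 2 and 3 contain the formulation and basic facts. Sections 4 and 5 prove the main result. Sections 6 and 7 treat the two narrower classes.

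## 2. Formulation of the Problem

Write $[n]=\{1,\dots,n\}$, $|x|=\sum_i x_i$ for $x\ge0$, and $S=\{x\in\mathbb R^n_+:|x|=1\}$, where $n\ge2$. Let $(l_i^k)$ be a nonnegative rational $m\times n$ matrix without zero rows, whose first $n$ rows form a diagonal matrix. For $x\ge0$ put

$$I(l^k)=\{i:l_i^k>0\},\qquad h_k(x)=\min_{i\in I(l^k)}l_i^kx_i,\qquad h(x)=\max_{k\in[m]}h_k(x).$$

**Subproblem.** Find a point attaining $h^*=\min_{x\in S}h(x)$.

Let $a_i^k=1/l_i^k$ for $i\in I(l^k)$, and $a_i^k=0$ otherwise. Define

$$b_i=a_i^i,\qquad f_k=1/|a^k|,\qquad x^k=f_ka^k\in S.$$

Then $l_i^k=f_k/x_i^k$ on $I(l^k)$. Thus row $k$ records a *trial point* $x^k$ and an objective value $f_k$. The *spread* of the matrix is $f_{\max}/f_{\min}$, where $f_{\max}=\max_kf_k$ and $f_{\min}=\min_kf_k$. Scaling the matrix changes neither its spread nor the optimal solutions.

We call a matrix *positive* if $l_i^k>0$ for all $k>n$ and all $i$.

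Given an IPH function $f$ that is positive on $S$, the Cutting Angle Method starts with the vertices of $S$ as trial points. At each iteration it takes any optimal solution $x$ of the current Subproblem. It stops if $f(x)=h(x)$, and otherwise appends the row with entries $f(x)/x_i$. We call a matrix *generated* if it occurs in such a run for some $f$.

## 3. Some Properties of Optimal Solutions

Consider the set

$$D=\{d\ge0:h(d)\le1\}=\{d:\ 0\le d\le b,\ \text{each }k>n\text{ has an }i\in I(l^k)\text{ with }d_i\le a_i^k\}.$$

LEMMA 1. *We have $1/h^*=\max_{d\in D}|d|$, and optimal solutions correspond through $x=d/|d|$, $d=x/h(x)$. If $d$ is optimal, each $d_i$ equals some positive $a_i^k$, $k\in[m]$.*

*Proof.* The first assertion follows from the homogeneity of $h$. If $d_i$ equals no positive $a_i^k$, then every inequality $d_i\le a_i^k$ with $i\in I(l^k)$ that holds is strict. So $d_i$ can be increased within $D$. □

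Consequently the decision version of the Subproblem is in NP, and generated matrices are positive. Since $d\le b$, we also have

$$h^*\ge 1/|b|\ge f_{\min}/n. \tag{1}$$

For a positive matrix put $u_i^k=b_i-a_i^k$ for $k>n$. The substitution $y=b-d$ gives the DSMW problem of [17]:

$$\Delta^*=\min\{|y|:\ y\ge0,\ \text{each }k>n\text{ has an }i\text{ with }y_i\ge u_i^k\}. \tag{2}$$

Each nonzero coordinate $y_i$ of an optimal solution of (2) equals some $u_i^k$. Hence $y\le b$ holds automatically and $\Delta^*=|b|-1/h^*$. A vector whose only nonzero coordinate is $y_i=b_i$ is feasible, so

$$\Delta^*\le\min_ib_i. \tag{3}$$

REMARK 1. By (3), the Subproblem for a positive matrix is trivially approximable within $n/(n-1)$. Zero entries are therefore necessary in our main theorem. For positive matrices we measure approximation by the objective of (2).

## 4. Two Auxiliary Constructions

### 4.1. A HYPERGRAPH WITH A LARGE GAP

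A *constraint system* consists of variables taking labels in an alphabet $\Sigma$, and a list of $M$ constraints, each on two distinct variables. We use the following weak form of the theorem of Moshkovitz and Raz.

THEOREM 1 [15]. *There is an absolute integer $C\ge1$ with the following property. Given a 3-CNF formula of size $N$ and $\delta\in(0,1/2)$, one can construct a constraint system with $|\Sigma|\le\exp(\delta^{-C})$ in time polynomial in $N$ and $\exp(\delta^{-C})$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than $\delta M$ of them.*

Throughout Sections 4 and 5, $N$ is sufficiently large, implied constants may depend on $\varepsilon$, and

$$c_0=\frac1{4C+5},\qquad \lambda=\lceil(\log_2N)^{c_0}\rceil,\qquad \eta=2^{-\lambda}.$$

For constant $\eta$, a gap of the following kind is known from [6]. We need $\eta=o(1/\ln N)$ in polynomial time, but we can allow large edges. The proof uses the customary decoding of short lists of labels, together with two-point sampling [5].

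LEMMA 2. *Fix $\varepsilon\in(0,1)$. From a 3-CNF formula of size $N$ one can construct in polynomial time a hypergraph $([n],\mathcal E)$ with $n\ge N$ such that:*

(i) *if the formula is satisfiable, some set of at most $\varepsilon n$ vertices meets every edge;*

(ii) *otherwise every set of at least $\eta n$ vertices contains an edge.*

*Proof.* Fix a power of two $q\ge1/\varepsilon$ and put

$$\mu=q(\lambda+2),\qquad t=3(\lambda+2),\qquad w=16/\eta,\qquad \delta=1/(5\mu^2).$$

Apply Theorem 1. By repeating the list of constraints we may assume $M\ge N\ge w$.

*Blocks.* Take a prime $P\in[M,2M]$. Assign a constraint to each element of $\mathbb Z_P$ so that every constraint is used once or twice. For each $(\alpha,\beta,j_1,\dots,j_t)\in\mathbb Z_P^2\times[w]^t$, form a *block* consisting of the constraints assigned to $\alpha+\beta j_1,\dots,\alpha+\beta j_t$. Blocks with different indices are regarded as different.

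Let $R$ be a set of fewer than $M/4$ constraints. Its preimage in $\mathbb Z_P$ has density below $1/2$. For random $\alpha,\beta$, the points $\alpha+\beta j$, $j\in[w]$, are uniform and pairwise independent. By Chebyshev's inequality, more than $3w/4$ of them lie in the preimage with probability at most $4/w$. The fraction of blocks contained in $R$ is therefore at most $4/w+(3/4)^t<\eta/2$. Hence

$$\text{any fraction }\eta/2\text{ of the blocks together contain at least }M/4\text{ constraints.} \tag{4}$$

*Vertices.* Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge\max(q,|\Sigma|^{2t})$. Fix $Z\subset\mathbb F$ with $|Z|=|\mathbb F|/q$. For each block $B$, identify the set $A_B$ of all labelings of its variables with a subset of $\mathbb F$. Let $\mathcal G$ be the set of polynomials over $\mathbb F$ of degree less than $\mu$.

The vertices are the pairs $(B,g)$ with $g\in\mathcal G$. A labeling $\sigma$ *accepts* $(B,g)$ if $g(\sigma|_B)\notin Z$.

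*Edges.* Put $r=4\mu\log_2|\mathbb F|$. Consider two blocks $B,B'$, possibly equal, and a nonempty set $E$ of at most $2r$ vertices belonging to them. Let $V$ be the set of variables of $B$ and $B'$. Make $E$ an edge if no labeling of $V$ both accepts all vertices of $E$ and satisfies all constraints of the system whose variables lie in $V$.

The numbers $w^t$, $|\mathbb F|$ and $(2|\mathcal G|+1)^{2r}$ are at most $\exp(O(\lambda^{4C+4}))=N^{o(1)}$. So exhaustive search constructs the hypergraph in polynomial time. Clearly $n\ge P\ge N$.

*Proof of* (i). A labeling satisfying all constraints fails to accept exactly $n/q$ vertices. These vertices meet every edge.

*Proof of* (ii). Suppose that a set $W$ of at least $\eta n$ vertices contains no edge. Call $B$ *heavy* if $\mathcal G_B=\{g:(B,g)\in W\}$ has density at least $\eta/2$ in $\mathcal G$. At least a fraction $\eta/2$ of the blocks are heavy.

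Fix a heavy block $B$. The values of a random $g\in\mathcal G$ at $\mu$ distinct points are independent and uniform. They all avoid $Z$ with probability $(1-1/q)^\mu\le\eta/4$. So at least half of the members of $\mathcal G_B$ map one of these points into $Z$.

A set $\Lambda\subseteq A_B$ with $|\Lambda|\ge\mu$ contains at least $|\Lambda|/(2\mu)$ disjoint $\mu$-subsets. By averaging, some $g\in\mathcal G_B$ maps at least $|\Lambda|/(4\mu)$ elements of $\Lambda$ into $Z$. Start from $\Lambda=A_B$ and repeatedly choose such a $g$ and delete these elements. After at most $r$ steps fewer than $\mu$ elements remain. Thus there is a nonempty set $W_B\subseteq W$ of at most $r$ vertices of $B$ such that the set $\Lambda_B$ of labelings in $A_B$ accepting all of $W_B$ has fewer than $\mu$ elements.

For each variable $y$ occurring in a heavy block, choose one such block $B(y)$. The *list* of $y$ is the set of labels it receives in $\Lambda_{B(y)}$. Consider a constraint on $y,y'$ that belongs to a heavy block. The set $W_{B(y)}\cup W_{B(y')}$ is not an edge, so some pair of labels from the two lists satisfies this constraint.

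Now choose labels independently and uniformly from the lists, and label the remaining variables arbitrarily. By (4), the expected number of satisfied constraints is at least $M/(4\mu^2)>\delta M$. Hence the formula is satisfiable. □

### 4.2. A SMALL FAMILY WITH A MEMBER IN EVERY DENSE SET

The exact exponent in the factor $\rho^{-s}$ below is what produces the sharp constant. The device of running a greedy algorithm on a small universe is borrowed from [16].

LEMMA 3. *Let $0<\varepsilon<1$ and $0<\rho\le1/(1+\varepsilon)$ be rational, let $s\ge1$ be an integer, and suppose $w=\lceil s/(\varepsilon\rho)\rceil\le n$. There is a family of at most $2n^2\rho^{-s}$ subsets of $[n]$, each of size $s$, such that every set of at least $(1+\varepsilon)\rho n$ elements contains a member. It can be constructed in time polynomial in $n$, $(2e/\rho)^{s/\varepsilon}$ and the length of the data.*

*Proof.* Put $r=\lceil\rho w\rceil+s-1$. Then $\rho w\le r<(1+\varepsilon)\rho w\le w$ and $s\le r\le3s/\varepsilon$. A random $s$-subset of $[w]$ lies in a given $r$-subset with probability at least $((r-s+1)/w)^s\ge\rho^s$.

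Repeatedly choose an $s$-subset contained in the largest number of remaining $r$-subsets, and remove those $r$-subsets. After $\lceil w\rho^{-s}\rceil$ steps at most $2^we^{-w}<1$ remain. There are at most $(e/\rho)^r$ subsets of size $r$ and at most $(2e/\rho)^r$ of size $s$, which gives the time bound.

Copy the chosen sets into each of the $n$ cyclic intervals of length $w$ in $[n]$. A set of density at least $(1+\varepsilon)\rho$ has more than $r$ elements in some interval, and so contains one of the copies. □

## 5. Complexity of Approximating the Subproblem

### 5.1. THE LOWER BOUND

THEOREM 2. *Fix $\varepsilon\in(0,1)$ and a rational $\kappa\ge1$. It is NP-hard to distinguish between*

$$h^*\le\frac{1+\varepsilon}{n}\qquad\text{and}\qquad h^*\ge(1-\varepsilon)\frac{\kappa\ln m}{n}.$$

*This holds for matrices in which $f_k=1$ for $k\le n$, $f_k=\kappa$ for $k>n$, and every trial point is the barycenter of a face of $S$. It remains true for rational $\kappa=\kappa(m)$, computable in time polynomial in $m$, with $1\le\kappa(m)\le\exp((\ln m)^{c_0/2})$.*

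*Proof.* We may take $\varepsilon$ rational and small, and it suffices to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, with absolute constants. Take the hypergraph of Lemma 2 and put

$$K=\lceil4\varepsilon^{-1}\log_2(n+|\mathcal E|)\rceil,\qquad \rho_j=(1+\varepsilon)^{-j},\qquad s_j=\lceil K/(j\varepsilon)\rceil.$$

Let $J$ be the largest integer with $\rho_J\ge\eta$. We have $K=\Theta(\ln N)$ and $J=O(\lambda)=o(K)$. For $1\le j\le J$ it follows that $2\le s_j\le2K/(j\varepsilon)$ and $s_j/(\varepsilon\rho_j)=N^{o(1)}$. Since $\rho_j\ge e^{-j\varepsilon}$, we also have

$$\rho_j^{-s_j}\le e^K/\eta,\qquad (2e/\rho_j)^{s_j/\varepsilon}=e^{O(K)}.$$

Lemma 3 with parameters $\rho_j,s_j$ therefore gives, in polynomial time, a family $\mathcal T_j$ of at most $2n^2e^K/\eta$ sets.

Let the first $n$ rows form the identity matrix. For each $j\in[J]$, $T\in\mathcal T_j$ and $E\in\mathcal E$, put $F=T\cup E$ and add a row equal to $\kappa|F|$ on $F$ and zero elsewhere. Its trial point is the barycenter of the face with vertex set $F$, and its value $f_k$ is $\kappa$. The number of rows does not depend on $\kappa$ and satisfies

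$$m\le n+2Jn^2|\mathcal E|e^K/\eta\le(n+|\mathcal E|)^4e^K\le e^{(1+\varepsilon)K}. \tag{5}$$

So the construction is polynomial, and

$$h(x)=\max\Big\{\max_ix_i,\ \ \kappa\max_F|F|\min_{i\in F}x_i\Big\}. \tag{6}$$

*Case 1. The formula is satisfiable.* Let $x$ be uniform on the complement of the set in Lemma 2(i). Every $F$ contains a zero coordinate of $x$, so $h(x)\le1/((1-\varepsilon)n)$.

*Case 2. The formula is not satisfiable.* Take any $x\in S$ and put $z=\kappa Kx/h(x)$. By (6),

$$z_i\le\kappa K\ \text{ for all }i,\qquad \min_{i\in F}z_i\le K/|F|\ \text{ for all }F. \tag{7}$$

Let $W_j=\{i:z_i>j\varepsilon\}$ for $j\in[J]$. Suppose that $|W_j|\ge(1+\varepsilon)\rho_jn$. Then $W_j$ contains some $T\in\mathcal T_j$. Since $\rho_j\ge\eta$, it also contains some $E\in\mathcal E$. For $F=T\cup E$ we have $K/|F|\le K/s_j\le j\varepsilon$, which contradicts (7). Hence $|W_j|<(1+\varepsilon)\rho_jn$.

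If $i\notin W_J$, then $z_i\le\varepsilon+\varepsilon\,\#\{j\in[J]:i\in W_j\}$. Using $\varepsilon\sum_{j\ge1}\rho_j=1$ and $\rho_J<(1+\varepsilon)\eta$, we obtain

$$\frac{\kappa K}{h(x)}=|z|\le\varepsilon n+\varepsilon\sum_{j=1}^J|W_j|+\kappa K|W_J|\le\big(1+2\varepsilon+(1+\varepsilon)^2\kappa K\eta\big)n.$$

In the stated range of $\kappa$ we have $\kappa K\eta\to0$, so the right side is at most $(1+3\varepsilon)n$. By (5),

$$h(x)\ge\frac{\kappa\ln m}{(1+\varepsilon)(1+3\varepsilon)n}.\qquad\square$$

These matrices do record values of an IPH function. Since $|F|\ge2$, formula (6) gives $h(x^k)=f_k$ for all $k$, so one may take $f=h$. For $\kappa=1$ one may take $f(x)=|x|$, which is constant on $S$.

### 5.2. A MATCHING ALGORITHM

THEOREM 3. *Let the matrix have spread at most $\kappa$. A uniformly random $x\in S$ satisfies $\mathbb E\,h(x)\le\kappa(1+\ln m)h^*$. A deterministic polynomial algorithm finds $x\in S$ with $h(x)\le(1+o(1))\kappa h^*\ln m$, where the term $o(1)$ depends only on $m$.*

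*Proof.* Let $X_1,\dots,X_n$ be independent exponential variables of mean 1. Then $\Pr(h_k(X)>t)=e^{-t/f_k}$, so

$$\mathbb E\,h(X)\le\int_0^\infty\min(1,me^{-t/f_{\max}})\,dt=f_{\max}(1+\ln m).$$

The point $x=X/|X|$ is uniform on $S$ and independent of $|X|$. Hence $\mathbb E\,h(x)=\mathbb E\,h(X)/n$, and (1) gives the first assertion.

For the second, scale the matrix so that $f_{\max}=1$. Then $|a^k|\ge1$ for all $k$. We may assume that $m$ is large, since otherwise Lemma 1 gives an exact solution by enumeration. Put

$$L=\lceil\ln m+2\ln\ln m\rceil,\qquad Q=mL,\qquad q=1-1/m.$$

Choose the coordinates $d_i\in\{0,1/Q,\dots,1\}$ independently, with $\Pr(d_i\ge j/Q)=q^j$ for $0\le j\le Q$. Then $\Pr(d_i>\alpha)\le q^{Q\alpha}$ for all $\alpha\ge0$. It follows that $\Pr(h_k(d)>1)\le q^Q\le e^{-L}$. Also $\mathbb E\,d_i=q(1-q^Q)/L$. So the variable

$$Y=|d|-n\,\#\{k:h_k(d)>1\}$$

satisfies

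$$\mathbb E\,Y\ge n\left(\frac{q(1-e^{-L})}{L}-me^{-L}\right)=(1-o(1))\frac n{\ln m}.$$

Fix the coordinates one at a time, each time maximizing the conditional expectation of $Y$. By independence, these expectations are rational numbers computable exactly in polynomial time. The resulting $d$ has $Y\ge\mathbb E\,Y>0$. Since $|d|\le n$, no row has $h_k(d)>1$. Therefore $h(d/|d|)\le1/|d|\le(1+o(1))(\ln m)/n$, and (1) completes the proof. □

Since $h$ can be evaluated in polynomial time, Theorems 2 and 3 give the main result.

COROLLARY 1. *Fix a rational $\kappa\ge1$. On matrices of spread at most $\kappa$, with zero entries allowed, the Subproblem can be approximated in polynomial time within $(1+o(1))\kappa\ln m$. Approximating it within $(1-\varepsilon)\kappa\ln m$ is NP-hard for every fixed $\varepsilon\in(0,1)$.*

REMARK 2. Given a graph with independence number $\alpha$, append to the identity matrix one row per edge, equal to $n$ at its two ends and zero elsewhere. Lemma 1 gives $\alpha\le1/h^*\le\alpha+1$. Approximating $\alpha$ within $n^{1-\varepsilon}$ is NP-hard [19], so the same holds for the unrestricted Subproblem. These matrices have spread $n/2$.

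## 6. The Dominating Subset with Minimal Weight Problem for Bounded Spread

THEOREM 4. (a) *For every fixed rational $\kappa\ge1$, problem* (2) *for positive matrices of spread at most $\kappa$ can be approximated within $\lfloor\kappa\rfloor$ in polynomial time. In particular, for fixed $\kappa<2$ the Subproblem for these matrices is solvable exactly in polynomial time.*

(b) *For every integer $r\ge2$, Minimum Vertex Cover in $r$-uniform hypergraphs reduces, preserving approximation ratios, to* (2) *for positive matrices of spread at most $r$. The decision versions of* (2) *and of the Subproblem are strongly NP-complete for positive matrices of spread at most 2.*

*Proof.* (a) Scale the matrix so that $1\le|a^k|\le\kappa$ for all $k$. In particular $1\le b_i\le\kappa$. Put $r=\lfloor\kappa\rfloor$ and $\beta=1-\kappa/(r+1)>0$. Call a position $i$ of a row $k>n$ *cheap* if $u_i^k<\beta$. Such a position has $a_i^k>\kappa/(r+1)$, so each row has at most $r$ of them.

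The following algorithm combines enumeration with the greedy covering step of [14].

ALGORITHM A.

A1. Enumerate the vectors $y\ge0$ with at most $\kappa/\beta$ nonzero coordinates, each equal to some $u_i^k$ in its column. Apply A2 to each of them.

A2. While some row $k$ is not satisfied, do the following. If it has no cheap position, discard $y$. Otherwise let $\tau$ be the minimum of $u_i^k-y_i$ over its cheap positions, and add $\tau$ to $y_i$ at all these positions.

A3. Output the feasible vector found with the least $|y|$.

There are at most $(mn+1)^{\kappa/\beta}$ starting vectors, and each pass of A2 satisfies a new row. So the algorithm is polynomial.

Let $y^*$ be optimal, and obtain $y^0$ from it by replacing all coordinates smaller than $\beta$ by zero. By (3) we have $|y^*|\le\kappa$, so $y^0$ is one of the starting vectors. Consider the run from $y^0$ and an unsatisfied row $k$. There is an $i$ with $y_i^*\ge u_i^k>y_i\ge y_i^0$. Then $y_i^*<\beta$, so this position is cheap and $y_i^*-y_i\ge\tau$.

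The pass therefore decreases $\sum_i\max(y_i^*-y_i,0)$ by at least $\tau$, and it increases $|y|$ by at most $r\tau$. At the end

$$|y|\le|y^0|+r(|y^*|-|y^0|)\le r\Delta^*.$$

(b) Take an $r$-uniform hypergraph on $n>r$ vertices. Put $b_i=1$. For each edge add a row with $a_i^k=1-1/n$ on the edge and $a_i^k=1/n^2$ elsewhere. Then $1\le|a^k|\le r$, so the spread is at most $r$. Moreover $u_i^k=1/n$ on the edge and $u_i^k=1-1/n^2$ elsewhere.

A vertex cover of size $s$ gives a feasible $y$ with $|y|=s/n$. Conversely, a feasible $y$ gives a cover of size at most $n|y|$. Indeed, if some $y_i\ge1-1/n^2$, take any $n-1$ vertices, and otherwise take $\{i:y_i\ge1/n\}$. This proves the first assertion.

After multiplication by $n-1$, the nonzero entries of $(l_i^k)$ are the integers $n-1$, $n$ and $n^2(n-1)$. The case $r=2$ thus gives strong NP-completeness. □

REMARK 3. Recent preprints prove that Vertex Cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-\varepsilon$ for $r\ge4$ [12] and for $r=2$ [18]. For $r=3$ this follows from the Unique Games Conjecture [13]. By part (b), these bounds carry over to (2) and match the ratio in part (a).

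## 7. Complexity of the Subproblems Generated by the Method

In a generated matrix, every trial point after the first $n$ solves the preceding Subproblem. Theorems 2 and 4 do not establish hardness under this restriction. We now make the method itself solve an NP-hard problem, an idea applied to the simplex method in [8]. Here the run must also have polynomial length.

THEOREM 5. (a) *For every fixed $\theta<1$, the Subproblem is solvable in polynomial time on generated matrices of spread at most $\theta n$.*

(b) *If the Subproblem is solvable in polynomial time on generated matrices of spread at most $n$, then* P = NP.

### 7.1. THE POLYNOMIAL CASE

*Proof of* (a). Put $\theta'=(1+\theta)/2$. We may assume $\theta n\le\theta'(n-1)$, since otherwise $n$ is bounded and Lemma 1 permits enumeration. Scale the matrix so that $1\le|a^k|\le\theta n$ for all $k$.

For $k>n$ we have $a^k=\tau d$ for some $\tau>0$, where $d$ is optimal for the first $k-1$ rows. By (3), $|d|\ge|b|-\min_ib_i\ge n-1$. Hence $\tau\le\theta'$, and $u_i^k\ge(1-\theta')b_i$ for all $i$.

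By (3) again, an optimal solution of (2) has at most $1/(1-\theta')$ nonzero coordinates. It can therefore be found by enumeration. □

### 7.2. THE HARD CASE

*Proof of* (b). Take a simple graph on $[n]$, $n\ge3$, with edges $E_1,\dots,E_M$, $M\ge1$. Put $E_{M+1}=[n]$ and

$$\gamma=\frac1{100n},\qquad \delta_t=\ln(1+\gamma^t),\qquad \nu(i,t)=\min\{s>t:i\in E_s\}.$$

Since $\gamma^t/2\le\delta_t\le\gamma^t$, we have $\delta_{t+1}\le\delta_t/(50n)$.

For each $t\in[M]$ define three vectors:

- $g^t$ equals $0$ on $E_t$ and $5\delta_t$ elsewhere;
- for each $i\in E_t$, the vector $g^{t,i}$ equals $-\delta_{\nu(i,t)}$ at $i$ and $5\delta_t$ elsewhere.

With $g$ ranging over these $3M$ vectors, let

$$b_i=1+\gamma^{\nu(i,0)},\qquad f(x)=\max\Big\{\max_i\frac{x_i}{b_i},\ \max_g\min_ie^{g_i}x_i\Big\}.$$

This is an IPH function with rational coefficients of polynomial length. Its value at the $i$th vertex of $S$ is $1/b_i$. We show that every run on $f$, however ties are broken, stops within $M\binom{n+2}2+1$ iterations and yields a maximum independent set.

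*Step 1. Logarithmic coordinates.* Write $d_i=e^{-v_i}$, and represent an appended row by $w$, where $a_i=e^{-w_i}$. By Lemma 1, each *iterate* $v$ maximizes $\Phi(v)=\sum_ie^{-v_i}$ subject to two conditions:

- $v_i\ge-\delta_{\nu(i,0)}$ for all $i$;
- for each appended row $w$, there is an $i$ with $v_i\ge w_i$.

Put $G(v)=\max_g\min_i(g_i-v_i)$. If $G(v)>0$, then $f(d)=e^{G(v)}>1=h(d)$, and the method appends the row

$$w_i=v_i+G(v),\qquad i\in[n]. \tag{8}$$

If $G(v)\le0$, then $f(d)\le1=h(d)$. Since $h\le f$ for an IPH function, the method stops.

*Step 2. The invariant.* Call a number *admissible* at position $i$ if it is one of the following:

- $0$;
- $-\delta_t$, where $t\le M+1$ and $i\in E_t$;
- a number within $(4+c)\delta_{t+1}$ of $c\delta_t$, where $t\le M$ and $c\in\{1,2,3\}$.

In the last two cases its *level* is $t$. Its absolute value then lies in $[\delta_t/2,4\delta_t]$, so the level is unique. The level of a nonzero admissible vector is the least level of its nonzero coordinates.

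We prove the following by induction. Every appended row $w$ is admissible, comes from an admissible iterate of some level $t\le M$, and satisfies

$$w=0\text{ on }E_t,\qquad\text{or}\qquad w_i=-\delta_{\nu(i,t)}\text{ for some }i\in E_t. \tag{9}$$

Assume this for the rows appended so far. Let $\mathbf 1_I$ denote the indicator vector of $I$. The following vectors are then feasible:

- $v^I=-\delta_{M+1}\mathbf 1_I$, for every independent set $I$;
- $z^s=-\delta_s\mathbf 1_{E_s}$, whenever $s\le M$ exceeds the levels of all earlier iterates.

Indeed, for a row of the first kind in (9), neither $I$ nor $E_s$ contains $E_t$. For a row of the second kind and for the initial bounds, note that $\nu(i,t)\le M+1$ always, and $\nu(i,t)\le s$ whenever $i\in E_s$ and $t<s$.

The next iterate $v$ is admissible by Lemma 1. It satisfies $\Phi(v)\ge\Phi(v^{\{1\}})>n$, so $v\ne0$. Let $t$ be its level.

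*Step 3. Iterates of level $t\le M$.* Let $p_k$ be the integer nearest to $v_k/\delta_t$. Then $-1\le p_k\le3$ and

$$|v_k-p_k\delta_t|\le(4+p_k)\delta_{t+1}. \tag{10}$$

If $p_k=-1$, then $k\in E_t$ and $v_k=-\delta_t$. Otherwise $v_k\ge-\delta_{t+1}$. From $e^{-y}\le1-y+y^2$ for $|y|\le1$ we get

$$\Phi(v)\le n-\delta_t\sum_kp_k+7n\delta_{t+1}+16n\delta_t^2\le n+\delta_t\Big(\frac12-\sum_kp_k\Big). \tag{11}$$

Thus $\sum_kp_k\le0$. So $p+\mathbf 1_{E_t}$ is a nonnegative integer vector with sum at most 2, and in particular all $p_k\le2$. As $p\ne0$, we can write $E_t=\{i,j\}$ with $p_i=-1$.

We now evaluate $\min_k(g_k-v_k)$ for each $g$.

- If $g$ has index $s>t$, any position outside $E_t$ shows that the value is at most $6\delta_{t+1}$.
- If $g=g^s$ with $s<t$, a position in $E_s\setminus E_t$ shows that the value is at most $\delta_{t+1}$.
- If $g=g^{s,k}$ with $s<t$, the value is at most $-\delta_{\nu(k,s)}-v_k\le0$. Indeed, a negative $v_k$ equals $-\delta_{t'}$ with $k\in E_{t'}$ and $t'\ge t>s$, so $\nu(k,s)\le t'$.
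- If $g$ has index $t$, the entries $5\delta_t$ give differences of at least $\delta_t$, and the other entries give at most $\delta_t$. So the value is $\min(-v_i,-v_j)$ for $g^t$, and $-\delta_{\nu(k,t)}-v_k$ for $g^{t,k}$.

It follows that

$$G(v)=\begin{cases}\delta_t,&\text{if }p_j=-1,\\ \delta_t-\delta_{\nu(i,t)},&\text{if }p_j\ge0.\end{cases} \tag{12}$$

The new row (8) therefore satisfies (9), and its entries are admissible where $p_k=-1$. Where $p_k\ge0$, (10) and (12) show that $w_k$ is within $(5+p_k)\delta_{t+1}$ of $(p_k+1)\delta_t$, so it is admissible too. The invariant is preserved.

Moreover, for every $k$,

$$w_k\ge(p_k+1)\delta_t-7\delta_{t+1}>p_k\delta_t+7\delta_{t+1}.$$

By (10), no later iterate has the same pair $(t,p)$. So there are at most $M\binom{n+2}2$ iterates of level at most $M$.

*Step 4. The last iterate.* An iterate of level $M+1$ must therefore occur. It has the form $v^I$ for some $I\subseteq[n]$.

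Fix $s\le M$, and let $v'$ be the first iterate of level at least $s$. At that iteration $z^s$ is feasible, so $\Phi(v')\ge n+2\gamma^s\ge n+2\delta_s$. A vector of level greater than $s$ has $\Phi\le n+n\gamma^{s+1}<n+2\gamma^s$. Hence $v'$ has level $s$, and (11) forces $p=-\mathbf 1_{E_s}$.

The row appended at $v'$ is zero on $E_s$ and positive elsewhere. Since $v^I$ satisfies this row, $E_s\not\subseteq I$. Thus $I$ is independent. It is a maximum independent set, because $\Phi(v^I)=n+|I|\gamma^{M+1}$ and all independent sets give feasible vectors. Finally $G(v^I)\le0$, so the method stops.

*Step 5. Spread and length of the data.* An appended row has $|a|=\Phi(v)e^{-G(v)}$. By (11), (12) and $n\ge3$,

$$e^{G(v)}<n<\Phi(v)\le n+\tfrac52\delta_t<n+nG(v)\le ne^{G(v)}.$$

So $1<|a|<n$. Also $1<b_i<n$. Every matrix in the run thus has spread less than $n$.

Each new entry $a_i$ is an earlier entry multiplied by $e^{-G(v)}$. By (12) this factor is a rational number of polynomial length. The run has polynomially many iterations, so all entries have polynomial length.

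A polynomial algorithm for the Subproblems in this run would therefore find a maximum independent set in polynomial time. □

## 8. Conclusion

When trial points may lie on the boundary, the approximation threshold of the Subproblem is $\kappa\ln m$ for every fixed rational spread bound $\kappa$. Unless P = NP, no polynomial heuristic has an asymptotically better worst-case ratio than the expected ratio of a single random point. For exact solution, hardness begins at spread 2 for positive matrices and, under Turing reductions, at spread asymptotically $n$ for generated matrices.

The construction in Section 7 uses exponentially small differences between entries. We leave open whether the Subproblem is strongly NP-hard on generated matrices.
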